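\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\indset}{\mathcal{I}(G)}
\newcommand{\eqdef}{\triangleq}

\begin{document}

\title{A Short Proof of the Tight Upper Bound on the Number of Independent Sets in Irregular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sah, Sawhney, Stoner and Zhao proved Kahn's conjecture that a finite simple graph without isolated vertices has at most $\prod_{uv}(2^{d_u}+2^{d_v}-1)^{1/(d_ud_v)}$ independent sets, where the product is over the edges and $d_v$ is the degree of $v$. We give a short, self-contained proof of this theorem and of its equality condition. The proof puts a weight on each vertex and examines a point at which the ratio of the two sides is largest. It uses a first derivative, the inequality of arithmetic and geometric means, and double counting. No reduction to bipartite graphs is needed.
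\end{abstract}

\section{Introduction}
\label{sec: intro}

Bounding the number of independent sets of a graph in terms of its degrees is a basic problem in extremal combinatorics, and it has been a testing ground for entropy methods. The sharp upper bound for a simple graph without isolated vertices was conjectured by Kahn \cite{Kahn01} and proved by Sah, Sawhney, Stoner and Zhao \cite{SSSZ19}. It has been approached in three ways.

\begin{enumerate}
\item \emph{Entropy}: Kahn \cite{Kahn01} settled regular bipartite graphs by means of Shearer's lemma. Sason \cite{Sason21,SasonISIT} carried this method further, and obtained the sharp bound for bipartite graphs in which one side is regular.

\item \emph{Induction on the vertices}: Galvin and Zhao \cite{GZ11} handled maximum degree at most five, with computer assistance. The complete proof in \cite{SSSZ19} follows their strategy. A shorter proof, the simplest earlier one that we know of, is given in \cite{SSSZ20}. These proofs all use Zhao's reduction to bipartite graphs \cite{Zhao10}.

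\item \emph{Occupancy}: Davies, Jenssen, Perkins and Roberts \cite{DJPR17} treated regular graphs by bounding the logarithmic derivative of the independence polynomial. The authors of \cite{SSSZ19} point to apparent obstacles to extending this method to irregular graphs.
\end{enumerate}

We prove the general bound, which is Theorem~2 of \cite{SasonISIT}, by an elementary extremal argument. Each vertex receives its own weight, and the ratio of the two sides is maximized over these weights. A maximizer satisfies one inequality per vertex, and the product of these inequalities is an identity. Hence all of them are tight, and the bound follows.

Section~\ref{sec: prelim} sets up the notation. Section~\ref{sec: upper} reviews the earlier proofs, and then proves the upper bound and its equality condition. Section~\ref{sec: lower} applies the same argument to a known lower bound. The results of \cite{SasonISIT} on edge colorings and walks are separate from this problem and are not considered here.

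\section{Preliminaries and Notation}
\label{sec: prelim}

Throughout, $G=(V,E)$ is a finite simple graph. The set of neighbors of a vertex $v$ is $N(v)$, its degree is $d_v \eqdef |N(v)|$, and $N[v] \eqdef N(v)\cup\{v\}$. A set of vertices is \emph{independent} if it contains no edge. The family of all such sets, including the empty set, is $\indset$.

For $x\in[1,\infty)^V$, let
\begin{equation}
\label{eq: Z}
Z(x) \eqdef \sum_{I\in\indset}\ \prod_{v\in I}(x_v-1).
\end{equation}
This is the independence polynomial with weight (or fugacity) $x_v-1$ at the vertex $v$. In particular, $Z(x)\geq 1$ and $Z(2,\ldots,2)=|\indset|$. We also use the following notation:
\begin{itemize}
\item $S(x) \eqdef \{v\in V : x_v>1\}$ is the \emph{support} of $x$;
\item $x^{(v)}$ is obtained from $x$ by resetting the coordinates in $N(v)$ to~$1$;
\item $\partial_v$ is the partial derivative with respect to $x_v$.
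\end{itemize}

The derivative $\partial_v Z(x)$ is the part of the sum \eqref{eq: Z} in which $I$ avoids $N[v]$, whereas $Z(x^{(v)})$ is the part in which $I$ avoids $N(v)$. A set of the second kind is a set of the first kind with or without $v$ added. Since $1+(x_v-1)=x_v$, this gives
\begin{equation}
\label{eq: derivative}
x_v\,\partial_v Z(x) = Z(x^{(v)}).
\end{equation}

\section{Number of Independent Sets}
\label{sec: upper}

\subsection{Background}

The result to be proved is the following.

\begin{theorem}[Sah, Sawhney, Stoner and Zhao \cite{SSSZ19}]
\label{thm: main}
If $G$ is a finite simple graph without isolated vertices, then
\begin{equation}
\label{eq: main}
|\indset| \leq \prod_{uv\in E}\bigl(2^{d_u}+2^{d_v}-1\bigr)^{\frac{1}{d_ud_v}}.
\end{equation}
Equality holds if and only if every component of $G$ is a complete bipartite graph.
\end{theorem}

For a $d$-regular graph on $n$ vertices, the right side is $(2^{d+1}-1)^{n/(2d)}$, the bound of Kahn \cite{Kahn01} and Zhao \cite{Zhao10}.

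The proof in \cite{SSSZ19} passes to a bipartite graph and deletes a vertex of maximum degree. The deletion changes the nearby degrees, and hence the exponents in \eqref{eq: main}. This change is controlled by several applications of H\"older's inequality and by analytic lemmas verified in an appendix.

The proof in \cite[Section~3]{SSSZ20} establishes a more general inequality for triangle-free graphs. It keeps the induction and the use of H\"older's inequality. It replaces the analytic lemmas by a local inequality, which is derived from mixed-norm estimates and log-convexity. Graphs with triangles again require the reduction of \cite{Zhao10}.

In the proof below, the graph and the exponents stay fixed and only the weights vary. No local lemma, H\"older inequality or bipartite reduction is needed.

\subsection{Contribution}

Let $G$ have no isolated vertices. For $x\in[1,\infty)^V$ and $uv\in E$, define
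\begin{align}
b_{uv} &\eqdef x_u^{d_v}+x_v^{d_u}-1, \\
B(x) &\eqdef \prod_{uv\in E} b_{uv}^{\frac{1}{d_ud_v}}.
\end{align}
Since $(x_u^{d_v}-1)(x_v^{d_u}-1)\geq 0$, we have
\begin{equation}
\label{eq: basic}
b_{uv}\leq x_u^{d_v}x_v^{d_u},
\end{equation}
with equality if and only if $x_u=1$ or $x_v=1$.

Inequality \eqref{eq: main} is the case $x=(2,\ldots,2)$ of the next statement. This weighted form can also be deduced from \cite[Theorem~1.12]{SSSZ20} and the bijection in \cite{Zhao10}, so our contribution is the proof.

\begin{theorem}
\label{thm: weighted}
If $G$ is a finite simple graph without isolated vertices, then $Z(x)\leq B(x)$ for all $x\in[1,\infty)^V$.
\end{theorem}

\begin{IEEEproof}
Fix $T>1$, and let $x$ maximize the continuous function $Z/B$ on the cube $[1,T]^V$. It suffices to show that the maximum is~$1$.

For each ordered pair $(v,u)$ of adjacent vertices, and for each vertex $u$, let
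\begin{equation}
\label{eq: r and g}
r_{vu} \eqdef \biggl(\frac{x_v^{d_u}}{b_{uv}}\biggr)^{\frac{1}{d_v}},
\qquad
g_u \eqdef \prod_{w\in N(u)} r_{wu}^{\frac{1}{d_u}}.
\end{equation}
By \eqref{eq: basic}, $r_{vu}\geq 1/x_u$, with equality if and only if $x_u=1$ or $x_v=1$. Hence also $g_u\geq 1/x_u$. We claim that, for every vertex $v$,
\begin{equation}
\label{eq: key}
\prod_{u\in N(v)} r_{vu} \leq \prod_{u\in N(v)} g_u .
\end{equation}

If $x_v=1$, this holds because $r_{vu}=1/x_u\leq g_u$ for all $u\in N(v)$. If $x_v>1$, then
\begin{align}
\prod_{u\in N(v)} r_{vu}
&\leq \frac{1}{d_v}\sum_{u\in N(v)}\frac{x_v^{d_u}}{b_{uv}} \label{eq: c1}\\
&= x_v\,\partial_v\log B(x) \label{eq: c2}\\
&\leq x_v\,\partial_v\log Z(x) \label{eq: c3}\\
&= Z(x^{(v)})/Z(x) \label{eq: c4}\\
&\leq B(x^{(v)})/B(x) \label{eq: c5}\\
&\leq \prod_{u\in N(v)} g_u . \label{eq: c6}
\end{align}
Here \eqref{eq: c1} is the inequality of arithmetic and geometric means, \eqref{eq: c2} is direct differentiation, and \eqref{eq: c4} is \eqref{eq: derivative}. Inequalities \eqref{eq: c3} and \eqref{eq: c5} hold because $x$ is a maximizer: neither decreasing $x_v$ slightly nor moving to $x^{(v)}$ leaves the cube.

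To check \eqref{eq: c6}, note that passing from $x$ to $x^{(v)}$ affects only the factors of $B$ whose edges $uw$ have an endpoint $u\in N(v)$.
\begin{itemize}
\item If $w\notin N(v)$, then $b_{uw}$ becomes $x_w^{d_u}$, so the factor is multiplied by $r_{wu}^{1/d_u}$.
\item If $w\in N(v)$, then $b_{uw}$ becomes $1$. By \eqref{eq: basic}, the factor is multiplied by
\begin{equation}
\label{eq: triangle}
\biggl(\frac{1}{b_{uw}}\biggr)^{\frac{1}{d_ud_w}}
\leq \biggl(\frac{x_w^{d_u}x_u^{d_w}}{b_{uw}^2}\biggr)^{\frac{1}{d_ud_w}}
= r_{wu}^{\frac{1}{d_u}}\, r_{uw}^{\frac{1}{d_w}}.
\end{equation}
\end{itemize}
Altogether, $r_{wu}^{1/d_u}$ occurs once for each $u\in N(v)$ and $w\in N(u)$. This gives \eqref{eq: c6} and proves the claim.

Now multiply \eqref{eq: key} over all $v\in V$. The two resulting products are equal, since
\begin{equation}
\label{eq: double count}
\prod_{v\in V}\ \prod_{u\in N(v)} g_u
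= \prod_{u\in V} g_u^{d_u}
= \prod_{u\in V}\ \prod_{v\in N(u)} r_{vu}.
\end{equation}
All terms are positive, so \emph{at every maximizer, each of the inequalities \eqref{eq: key}--\eqref{eq: triangle} is an equality}. In particular, by \eqref{eq: c5}, $x^{(v)}$ is again a maximizer for every $v\in S(x)$.

Finally, take a maximizer $x$ whose support has the fewest vertices. The support of $x^{(v)}$ is $S(x)\setminus N(v)$, so no $v\in S(x)$ has a neighbor in $S(x)$. Thus $S(x)$ is independent, and $Z(x)=\prod_{v}x_v$. Moreover, \eqref{eq: basic} is an equality on every edge, so
\begin{equation}
B(x)=\prod_{uv\in E} x_u^{\frac{1}{d_u}}x_v^{\frac{1}{d_v}}=\prod_{v\in V}x_v=Z(x).
\end{equation}
The maximum is therefore $1$.
\end{IEEEproof}

The equality condition can be read off from this proof.

\begin{IEEEproof}[Proof of the equality condition in Theorem~\ref{thm: main}]
Both sides of \eqref{eq: main} are multiplicative over components, and both equal $2^p+2^q-1$ for the complete bipartite graph $K_{p,q}$. This proves sufficiency.

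Conversely, suppose that \eqref{eq: main} is an equality. Then $x=(2,\ldots,2)$ maximizes $Z/B$ on $[1,2]^V$. At this point \eqref{eq: basic} is strict, so a triangle would make \eqref{eq: triangle} strict. Hence $G$ is triangle-free.

Let $u$ and $v$ have a common neighbor $w$. The point $y\eqdef x^{(v)}$ is a maximizer with $y_w=1$, and $y_u=2$ because $G$ is triangle-free. Evaluate \eqref{eq: r and g} at $y$. Equality in \eqref{eq: key} at the vertex $w$ forces $g_u=1/y_u$. Hence $r_{zu}=1/y_u$, and so $y_z=1$, for every $z\in N(u)$. This says that $N(u)\subseteq N(v)$, and by symmetry $N(u)=N(v)$.

Consequently, for any edge $vw$, all vertices in $N(w)$ have neighborhood $N(v)$, and all vertices in $N(v)$ have neighborhood $N(w)$. These two sets are disjoint, so they are the sides of a complete bipartite component.
\end{IEEEproof}

\begin{remark}
Several ingredients have precedents. Identity \eqref{eq: derivative} is a form of the deletion recurrence used in \cite{GZ11,SSSZ19}. Differentiating $\log Z$ and double counting over neighborhoods are central to the occupancy method \cite{DJPR17}. Vertex-dependent weights appear in \cite{SSSZ20,LS26a,DSST26}. Averaging over the choice of a vertex, rather than singling one out, is familiar from Shearer's work \cite{Shearer83}. Choosing an optimizer of smallest support is the device of Motzkin and Straus \cite{MS65}. The step that we have not seen elsewhere is to maximize $Z/B$ and use that maximality twice, in \eqref{eq: c3} and \eqref{eq: c5}, so that the resulting inequalities cancel exactly in \eqref{eq: double count}.
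\end{remark}

\subsection{Outlook}

The proof is specific to independent sets, through \eqref{eq: derivative} and \eqref{eq: basic}. It does not recover the inequality of \cite{SSSZ20} for homomorphisms from triangle-free graphs to arbitrary targets. It would be interesting to know whether a similar argument does so. One may ask the same about \cite[Conjecture~1.16]{SSSZ20} on antiferromagnetic models, which is reported as open in \cite{LS26b}.

\section{A Lower Bound by the Same Argument}
\label{sec: lower}

Minimizing a ratio in the same way gives a short proof of the companion lower bound. It is due to Sah et al.\ \cite{SSSZ19} for equal weights, and to Lee and Seo \cite{LS26a} in general. Both of those proofs are by induction on the vertices.

\begin{proposition}[\cite{SSSZ19,LS26a}]
Let $G$ be a finite simple graph, let $x\in[1,\infty)^V$, and let $a_v\eqdef 1+(d_v+1)(x_v-1)$. Then
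\begin{equation}
Z(x)\geq L(x)\eqdef\prod_{v\in V}a_v^{\frac{1}{d_v+1}}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Among the minimizers of $Z/L$ on a cube $[1,T]^V$, choose $x$ with the smallest support. For $v\in S(x)$, let $y$ be obtained from $x$ by resetting the coordinates in $N[v]$ to~$1$. Then $\partial_vZ(x)=Z(y)$, and
\begin{align}
\frac{1}{a_v} &= \partial_v\log L(x)\geq\partial_v\log Z(x)=\frac{Z(y)}{Z(x)} \nonumber\\
&> \frac{L(y)}{L(x)}=\prod_{u\in N[v]}a_u^{-\frac{1}{d_u+1}}.
\end{align}
The first inequality holds because $x_v$ can be decreased. The second holds because $y$ has a smaller support than $x$, and so is not a minimizer. Thus
\begin{equation}
\label{eq: lower key}
a_v\leq\prod_{u\in N[v]}a_u^{\frac{1}{d_u+1}},
\end{equation}
strictly for $v\in S(x)$. Inequality \eqref{eq: lower key} also holds for $v\notin S(x)$, where $a_v=1$. Over all $v\in V$, each side multiplies to $\prod_u a_u$. Hence $S(x)$ is empty, and the minimum of $Z/L$ is~$1$.
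\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{DJPR17}
E. Davies, M. Jenssen, W. Perkins and B. Roberts, ``Independent sets, matchings, and occupancy fractions,'' \emph{J. London Math. Soc.}, vol.~96, pp.~47--66, 2017.

\bibitem{DSST26}
E. Davies, J. S. Sandhu, J. Seo and B. Tan, ``Degree-sequence bounds for independent sets via multivariate local occupancy,'' arXiv:2605.05149, 2026.

\bibitem{GZ11}
D. Galvin and Y. Zhao, ``The number of independent sets in a graph with small maximum degree,'' \emph{Graphs Combin.}, vol.~27, pp.~177--186, 2011.

\bibitem{Kahn01}
J. Kahn, ``An entropy approach to the hard-core model on bipartite graphs,'' \emph{Combin. Probab. Comput.}, vol.~10, pp.~219--237, 2001.

\bibitem{LS26a}
J. Lee and J. Seo, ``Lower bounds for multivariate independence polynomials and their generalisations,'' arXiv:2602.02450, 2026.

\bibitem{LS26b}
J. Lee and J. Seo, ``Antiferromagnetic models are clique-minimizing,'' arXiv:2608.17920, 2026.

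\bibitem{MS65}
T. S. Motzkin and E. G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, pp.~533--540, 1965.

\bibitem{SSSZ19}
A. Sah, M. Sawhney, D. Stoner and Y. Zhao, ``The number of independent sets in an irregular graph,'' \emph{J. Combin. Theory Ser.~B}, vol.~138, pp.~172--195, 2019.

\bibitem{SSSZ20}
A. Sah, M. Sawhney, D. Stoner and Y. Zhao, ``A reverse Sidorenko inequality,'' \emph{Invent. Math.}, vol.~221, pp.~665--711, 2020.

\bibitem{Sason21}
I. Sason, ``A generalized information-theoretic approach for bounding the number of independent sets in bipartite graphs,'' \emph{Entropy}, vol.~23, no.~3, paper~270, 2021.

\bibitem{SasonISIT}
I. Sason, ``Entropy-based proofs of combinatorial results on bipartite graphs,'' arXiv:2106.07336, 2021.

\bibitem{Shearer83}
J. B. Shearer, ``A note on the independence number of triangle-free graphs,'' \emph{Discrete Math.}, vol.~46, pp.~83--87, 1983.

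\bibitem{Zhao10}
Y. Zhao, ``The number of independent sets in a regular graph,'' \emph{Combin. Probab. Comput.}, vol.~19, pp.~315--320, 2010.

\end{thebibliography}

\end{document}
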